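# The Price of Batches in Adaptive Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are chosen adaptively, the error in estimating one regression coefficient can far exceed its nominal standard error. We determine how this price depends on the number of batches $B$ in which the data are collected. For $n$ covariates in the unit ball of $\mathbb R^d$, $d\ge3$, and a parameter of norm at most $R$, the minimax squared error in standard-error units has order
$$\min\{Bd,\ n,\ d\log(1+R\sqrt n/d)\}.$$
This holds for all $B\ge2$ if the collection policy is unknown, and for all $B\ge3$ even if it is known. The previous minimax lower bound required a sequential design and $n\gtrsim d^3$. Ours comes from two priors that disagree on the target but generate exactly the same law of the data, and it extends to every symmetric convex covariate set. Two batches with a known policy are strictly easier. There the price lies between $d^{2/3}$ and $d^{3/4}$, and randomizing the size of the first batch lowers it to order $\sqrt d$.

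## 1 Introduction

Clinical trials, online experiments and active learning pipelines often run in stages, with each stage designed in light of the earlier ones. Afterwards an analyst pools the data, fits a regression, and reports a coefficient with a standard error computed from the Gram matrix. For a design fixed in advance, the estimate is accurate to about one standard error in any dimension.

Adaptivity can destroy this guarantee. Khamaru et al. [8] gave a policy under which every estimator has mean squared error of order at least $d\log n$ in standard-error units. Their policy adapts throughout the experiment, and their proof needs $n\gtrsim d^3$. Lin et al. [11] then asked for guarantees that depend on the degree of adaptivity, which they measured by the number of adaptively chosen coordinates.

We measure it by the number of batches. Most experiments change their design only a few times, so one might hope that they lose little. To our knowledge, the minimax error was not known for any fixed $B\ge2$. Nor was it known for sequential designs with $n\ll d^3$.

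**Our first result is that three batches already cost a factor of the dimension, even if the analyst knows the policy.** Each further batch adds order $d$, until the cost of a fully sequential design is reached after logarithmically many batches. Our bounds match up to absolute constants for all sample sizes and parameter radii. For a general symmetric convex covariate set, an effective dimension replaces $d$.

**Our second result is that two batches are polynomially easier if the policy is known.** In this case, drawing the size of the first batch at random gives a further polynomial improvement.

For large $n$, the price is as follows.

| Design | Policy | Squared error in standard-error units |
|---|---|---|
| One batch | Known or unknown | $\Theta(1)$ |
| Two batches, first of random size | Known | $\Theta(\sqrt d)$ |
| Two batches | Known | $\Omega(d^{2/3})$ and $O(d^{3/4})$ |
| Two batches | Unknown | $\Theta(d)$ |
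| $B\ge3$ batches | Known or unknown | $\Theta(Bd)$ |

The third row is the only one in which we do not determine the order.

## 2 Related Work

**Inference after Adaptive Sampling.** Least squares is asymptotically normal when the Gram matrix is stable [9], and stability in the target direction can suffice [13]. Online debiasing applies without stability [4, 8], including in two-batch designs [3]. Zhang, Janson and Murphy [16] standardize least squares separately in each batch, using the fact that a batch's design is fixed given the past. We use this conditioning in Lemma 1. Their intervals depend on the standard errors of individual batches, which can be infinite when the pooled standard error is small.

**Self-Normalized Bounds.** Abbasi-Yadkori et al. [1] bound the error of ridge regression by a log-determinant. Vakili et al. [14] asked whether this inflation is needed in kernel regression, and Whitehouse et al. [15] reduced it by tuning the ridge penalty. Our results show that on symmetric convex covariate sets, no estimator improves on tuned ridge regression by more than a logarithmic factor in the worst case.

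**Lower Bounds.** Lattimore [10] proved that the bound of [1] is tight in continuous time. Khamaru et al. [8] proved the discrete-time bound quoted above, for $d\ge2$ and a known policy. From this line of work we take the idea of steering one covariate to conceal a diffuse alternative from the null $\theta=0$. The new step is to make both hypotheses diffuse, on complementary subspaces. Their predictive variances then agree as well as their means, so the information can double in one batch without revealing which hypothesis holds.

**Selection and Gaussian Channels.** The two-batch problem reduces to estimating a data-selected linear functional, of which the selected mean in [2] is a special case. Our analysis uses the link between posterior covariance and the slope of the minimum mean squared error [7], averaging over signal strength as in [5, 6], and random codes near capacity [12].

## 3 Problem Formulation

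**Setup and Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|u|_A^2=u^\top Au$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

The covariate set $\mathcal X\subset\mathbb R^d$ is compact, convex and symmetric, with $\max_{x\in\mathcal X}|x|=1$. The parameter satisfies $|\theta|\le R$, where $R\ge1$. In batch $b=1,\dots,B$, a policy $\pi$ chooses a possibly empty matrix $X_b$ with rows in $\mathcal X$ and observes
$$y_b=X_b\theta+\varepsilon_b.$$
The matrix $X_b$ is a function of the earlier batches and of an independent random seed, which is recorded with the data. Given these, $\varepsilon_b$ is standard normal. There are at most $n$ rows in total. Put
$$S=R\sqrt n,\qquad G_b=X_b^\top X_b,\qquad G=\sum_bG_b,\qquad V=G+R^{-2}I.$$

**The Price of Adaptivity.** The target is $\langle v,\theta\rangle$, for a nonzero $v\in\mathcal X$ fixed in advance. Its nominal standard error is $\mathrm{se}=|v|_{V^{-1}}$. The risk of an estimator $\hat\tau$ is
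$$\mathcal R(\hat\tau,\pi,\theta)=\mathbb E\left[\frac{(\hat\tau-\langle v,\theta\rangle)^2}{\mathrm{se}^2}\right].$$
This is the scaled mean squared error of [8, 11], with the usual ridge term for a bounded parameter. Our lower bounds do not rely on that term.

**Definition 1.** The prices for a known and for an unknown policy are
$$K_B=\sup_v\sup_\pi\inf_{\hat\tau}\sup_\theta\mathcal R,\qquad U_B=\sup_v\inf_{\hat\tau}\sup_\pi\sup_\theta\mathcal R.$$

Both are nondecreasing in $B$, and $K_B\le U_B$.

For one batch, both are of constant order. With $h=V^{-1}v$, the estimator $\langle X_1h,y_1\rangle$ has mean squared error at most $|X_1h|^2+R^{-2}|h|^2=\mathrm{se}^2$. Conversely, take a unit vector $v\in\mathcal X$, observe it once, and let $\theta=\pm v$. Then $\mathrm{se}\le1$, and for one of the two signs any estimator errs by at least $1$ with probability at least $\mathbb P(N(0,1)>1)>1/10$.

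## 4 Minimax Error for Batched Designs

### 4.1 Guarantees for Ridge Regression

Let $\hat\theta_\lambda=(G+\lambda I)^{-1}\sum_bX_b^\top y_b$. This estimator does not use the policy.

**Lemma 1 (Risk of ridge regression).** *For $\lambda\ge R^{-2}$, the risk of $\langle v,\hat\theta_\lambda\rangle$ is at most*
$$2\lambda R^2+2\min\left\{\sum_{b=1}^B\mathbb E\operatorname{tr}\Big[G_b\big(G_b+\tfrac\lambda BI\big)^{-1}\Big],\ \ 2+\sup\log\det(I+G/\lambda)\right\},$$
*where the supremum is over all designs with at most $n$ rows in $\mathcal X$.*

Appendix A gives the proof. The first term in the minimum charges up to $d$ for each batch. We show next that this charge is unavoidable.

### 4.2 Non-Identifiability with Three or More Batches

The construction is simplest without norm constraints, so we drop them in this subsection.

**Theorem 1 (Exact non-identifiability).** *Let $k\ge1$, $d=2k+1$ and $B\ge3$. There are a deterministic policy with $B$ batches of size $k$, and two priors $\nu_0,\nu_1$, such that:*

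1. *$\theta_1=0$ under $\nu_0$ and $\theta_1=1$ under $\nu_1$.*
2. *The data have the same marginal law under both priors.*
3. *Under this law, $G$ is almost surely invertible and $1/(G^{-1})_{11}\ge\frac49W$ for some $W\sim\chi^2_{k(B-2)}$.*

Every estimator therefore satisfies
$$\sup_\theta\mathbb E\big[(\hat\tau-\theta_1)^2/(G^{-1})_{11}\big]\ge k(B-2)/9.$$
Also, under the common law, every interval with coverage $1-\delta$ contains both $0$ and $1$ with probability at least $1-2\delta$. This is so even though the nominal standard error is of order at most $(Bd)^{-1/2}$.

To describe the construction, write $\theta=(\theta_1,\alpha,\beta)$ with $\alpha,\beta\in\mathbb R^k$. The priors are
$$\nu_0:\ \theta=(0,\alpha,0),\ \alpha\sim N(0,I_k),\qquad \nu_1:\ \theta=(1,0,\beta),\ \beta\sim N(0,I_k).$$
Let $a_b=2^{(b-1)/2}$ and $m_0=m_0'=0\in\mathbb R^k$. In batch $b$ the policy uses
$$X_b=\big[\ \gamma_b\ \big|\ a_bI_k\ \big|\ (-1)^ba_bI_k\ \big],\qquad \gamma_b=a_b\big(m_{b-1}-(-1)^bm'_{b-1}\big).\tag{1}$$
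It then computes
$$g_b=\frac{y_b-a_bm_{b-1}}{\sqrt2},\qquad m_b=m_{b-1}+2^{-b/2}g_b,\qquad m'_b=m'_{b-1}+(-1)^b2^{-b/2}g_b.\tag{2}$$
The standardized residuals $g_b$ are independent standard normal vectors under either prior. At the same time $X_{b+1}-2X_{b-1}=[\,2g_b\mid0\mid0\,]$, so each of $g_2,\dots,g_{B-1}$ appears in the Gram matrix as information about $\theta_1$. Appendix B gives the details.

### 4.3 The Minimax Price

**Theorem 2 (Price on the unit ball).** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, $d\ge3$, and let*
$$\Psi_B=\min\{Bd,\ n,\ d\log(1+S/d)\}.$$
*Then $U_B\asymp\Psi_B$ for all $B\ge2$, and $K_B\asymp\Psi_B$ for all $B\ge3$.*

Thus $O(\log(2+S/d))$ batches cost as much as full adaptivity. For example, if $R=1$ and $n\le d^2$, three batches already attain the sequential price $\sqrt n$.

For other covariate sets, define the Kolmogorov widths and the effective dimension by
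$$w_m=\min_{\dim E\le m}\ \max_{x\in\mathcal X}\operatorname{dist}(x,E),\qquad d_*=\min\{m\ge1:Sw_m\le m\},$$
where $E$ ranges over linear subspaces.

**Theorem 3 (Price on a symmetric convex set).** *For every $\mathcal X$ as in Section 3 and every $B\ge3$,*
$$\min\{n,d_*\}\lesssim K_B\le U_B\lesssim\min\{n,\ Bd_*,\ d_*\log(2+S)\}.$$

The bounds match for any bounded number of batches. For an ellipsoid with semiaxes $j^{-a}$, $a>0$, in sufficiently high dimension, $d_*$ has order $S^{1/(1+a)}$.

The upper bounds are proved in Appendix A and the lower bounds in Appendix C. The proofs show that the scaled squared error reaches the stated lower bound with probability at least $1/10$. The lower bounds therefore also apply to $z^2$ for any valid 95% interval $\hat\tau\pm z\cdot\mathrm{se}$.

## 5 Two Batches with a Known Policy

In this section $\mathcal X$ is the unit ball and $C$ is a sufficiently large absolute constant.

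### 5.1 General Two-Batch Designs

**Theorem 4 (Two batches are easier than three).** *Always $K_2\le2+3d^{3/4}$. If $d\ge C$, $n\ge2d$ and $S\ge Cd$, then $K_2\gtrsim d^{2/3}$.*

With a known policy, three batches are therefore necessary and sufficient for a price linear in $d$.

The noise in the last batch cannot affect the design. With two batches, the only difficulty is thus to estimate one data-selected linear functional of the first batch's mean. The Bayes risk of that problem is controlled by the top eigenvalue of a posterior covariance.

**Lemma 2 (Posterior covariance in Gaussian noise).** *Let $\mu$ have a finitely supported law on $\mathbb R^k$. Let $Y_t=\mu+Z/\sqrt t$ with $Z\sim N(0,I_k)$ independent of $\mu$. Put $H_t=\operatorname{Cov}(\mu\mid Y_t)$ and $e(t)=\mathbb E\operatorname{tr}H_t$. For $t,\eta>0$,*
$$e(t)-e(t+\eta)\ge\mathbb E\,\frac{\eta\|H_t\|^2}{1+\eta\|H_t\|}.\tag{3}$$
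*Moreover, $\mathbb E\|H_1\|^2\le5k^{3/2}$.*

### 5.2 A First Batch of Random Size

The hard prior for Theorem 4 is tuned to the precision of the first batch. Randomization limits this tuning.

**Definition 2.** Let $J_0=\lceil\sqrt d\rceil$. A two-batch policy has a *randomized pilot* if its first batch is a fixed list of covariates repeated $J$ times, with $J$ uniform on $\{J_0,\dots,2J_0-1\}$. Let $K_2^{\rm rand}$ be $K_2$ with the supremum restricted to these policies.

The second batch may still depend on the first in any way.

**Theorem 5 (Price with a randomized pilot).** *Always $K_2^{\rm rand}\le2+4\sqrt d$. If $d\ge C$, $n\ge2J_0d$ and $S\ge Cd$, then $K_2^{\rm rand}\asymp\sqrt d$.*

Appendix D proves Lemma 2 and both upper bounds. Appendix E proves both lower bounds.

## 6 Discussion

A small number of batches does not by itself make pooled standard errors reliable. Three batches can force a squared error of order $d$, and knowing the policy does not help. Knowledge of the policy does help with two batches, especially if the first has random size.

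Several questions remain. We have not found the exponent of $K_2$, which lies in $[2/3,3/4]$. The estimators in Section 5 come from a minimax argument, and we give no efficient algorithm for them. Finally, Theorem 3 uses convexity, so it does not cover kernel regression restricted to point evaluations.

## A Upper Bounds for Ridge Regression

**Proof of Lemma 1.** Put $V_\lambda=G+\lambda I\succeq V$ and $\Xi=|\sum_bX_b^\top\varepsilon_b|^2_{V_\lambda^{-1}}$. By Cauchy–Schwarz,
$$\frac{\langle v,\hat\theta_\lambda-\theta\rangle^2}{\mathrm{se}^2}\le|\hat\theta_\lambda-\theta|^2_{V_\lambda}\le2\lambda R^2+2\Xi.$$
Maximizing separately in each batch gives
$$\Xi=\sup_u\sum_b\Big(2\langle\varepsilon_b,X_bu\rangle-|X_bu|^2-\tfrac\lambda B|u|^2\Big)\le\sum_b\varepsilon_b^\top X_b\big(G_b+\tfrac\lambda BI\big)^{-1}X_b^\top\varepsilon_b.$$
Given the past, $X_b$ is fixed and $\varepsilon_b$ is standard normal. Taking expectations gives the first bound.

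Theorem 1 of [1] states that, for predictable covariates and conditionally $1$-sub-Gaussian noise,
$$\Xi\le\log\det(I+G/\lambda)+2\log(1/\delta)$$
with probability at least $1-\delta$. Integrating this tail gives the second bound. $\square$

**Upper bound in Theorem 2.** Each trace in Lemma 1 is at most $\operatorname{rank}X_b$. Taking $\lambda=R^{-2}$ gives $U_B\le2+2\min\{Bd,n\}$, for any $\mathcal X$.

Now take $\lambda R^2=\min\{d,S\}\ge1$. Since $\operatorname{tr}G\le n$,
$$\log\det(I+G/\lambda)\le d\log\Big(1+\frac{S^2}{d\min\{d,S\}}\Big)\le2d\log(1+S/d).$$
Also $\min\{d,S\}\le d\log(1+S/d)/\log2$. Hence $U_B\lesssim\Psi_B$. $\square$

**Upper bound in Theorem 3.** Take $m=d_*$ and $\lambda=m/R^2$, so that $nw_m^2/\lambda\le m$. For any $n'$ points of $\mathcal X$, the eigenvalues of their Gram matrix beyond the $m$ largest sum to at most $n'w_m^2$. The traces in Lemma 1 therefore sum to at most $Bm+Bnw_m^2/\lambda\le2Bm$. Likewise the log-determinant is at most $m\log(1+S^2)+m$. The bound $U_B\lesssim n$ was shown above. $\square$

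## B Proof of Theorem 1

**The laws agree.** We show by induction that after $b$ batches,
$$\alpha\mid\text{data}\sim N(m_b,2^{-b}I)\ \text{ under }\nu_0,\qquad \beta\mid\text{data}\sim N(m'_b,2^{-b}I)\ \text{ under }\nu_1.$$
This holds for $b=0$. Assume it holds for $b-1$.

Under $\nu_0$ we have $y_b=a_b\alpha+\varepsilon_b$, and under $\nu_1$ we have $y_b=\gamma_b+(-1)^ba_b\beta+\varepsilon_b$. By (1) and $a_b^2=2^{b-1}$, the law of $y_b$ given the past is $N(a_bm_{b-1},2I)$ in both cases. So $g_b$ is standard normal given the past.

The conditional covariance of $\alpha$ with $g_b$ under $\nu_0$ is $2^{-b/2}I$. That of $\beta$ with $g_b$ under $\nu_1$ is $(-1)^b2^{-b/2}I$. Gaussian conditioning gives the means in (2) and the covariance $(2^{-(b-1)}-2^{-b})I=2^{-b}I$. This completes the induction.

All successive conditional laws of the data agree under the two priors, so the joint laws agree. Moreover, $g_1,\dots,g_B$ are independent standard normal vectors.

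**The nominal information is large.** Let $2\le b\le B-1$. Since $a_{b+1}=2a_{b-1}=2^{b/2}$,
$$\gamma_{b+1}-2\gamma_{b-1}=2^{b/2}\Big[(m_b-m_{b-2})-(-1)^{b+1}(m'_b-m'_{b-2})\Big]=2g_b.$$
In the last step the $g_{b-1}$ terms cancel and the $g_b$ terms add. The other columns of $X_{b+1}-2X_{b-1}$ vanish. Thus for every $u\in\mathbb R^d$,
$$2u_1g_b=X_{b+1}u-2X_{b-1}u.$$
Let $W=\sum_{b=2}^{B-1}|g_b|^2\sim\chi^2_{k(B-2)}$. Stacking these identities and applying the triangle inequality gives
$$2|u_1|\sqrt W\le3|u|_G.$$
If $Gu=0$ and $W>0$, then $u_1=0$, and the first two batches force the other coordinates to vanish. So $G$ is almost surely invertible, and
$$1/(G^{-1})_{11}=\min_{u_1=1}|u|_G^2\ge4W/9.\qquad\square$$

## C Lower Bounds under Norm Constraints

### C.1 Rescaling

A *template* is a batched experiment in $\mathbb R^m$ together with a prior on $\theta$. It has at most $N$ observations, its covariates have norm at most $L$, and $\mathbb E|\theta|^2\le Q$. Write $\mathcal I=\min_{u_1=1}|u|^2_G$ for its nominal information. The template is *$(\psi,p)$-hard* if every possibly randomized estimator satisfies
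$$\mathbb P\big(\mathcal I\,(\hat\tau-\theta_1)^2\ge\psi\big)\ge p.$$

**Lemma 3 (Rescaling).** *Consider a $(\psi,p)$-hard template with $N\le n$ in one of two cases:*

*(a) $L$ bounds the $\ell_1$ norm, $\mathbb E\theta\theta^\top$ is diagonal, and $\omega=w_{m-1}>0$.*

*(b) $L$ bounds the Euclidean norm, $\mathcal X$ is the unit ball, $d\ge m$, and $\omega=1$.*

*If $4NL^2Q\le pS^2\omega^2$, there is an admissible experiment with the same number of batches in which every estimator has, for some $|\theta|\le R$, scaled squared error at least $\psi$ with probability at least $p/2$.*

This gives $K_B\ge p\psi/2$. If the template's policy is indexed by $\theta$, it gives $U_B\ge p\psi/2$ instead.

**Proof.** In case (b), take orthonormal vectors $\phi_1,\dots,\phi_m$. In case (a), take $\phi_1,\dots,\phi_m\in\mathcal X$ with maximal Gram determinant. Each $\phi_j$ is then a farthest point of $\mathcal X$ from the span of the others, so its distance from that span is at least $w_{m-1}$.

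Put $F=[\phi_1,\dots,\phi_m]$ and $\Gamma=F^\top F$. The entry $(\Gamma^{-1})_{jj}$ is the inverse square of that distance, so it is at most $\omega^{-2}$ in both cases.

Let $r=\lfloor n/N\rfloor\ge n/(2N)$. Replace each template covariate $x$ by $r$ copies of $Fx/L\in\mathcal X$, and use
$$\tilde\theta=\frac L{\sqrt r}F\Gamma^{-1}\theta,\qquad v=\phi_1.$$
The sum of the $r$ responses divided by $\sqrt r$ is a template response, and their contrasts are independent noise. The target is $\langle v,\tilde\theta\rangle=L\theta_1/\sqrt r$.

For every $u$ we have $|u|_V^2\ge(r/L^2)\,\mathcal I\,\langle v,u\rangle^2$, and hence $\mathrm{se}^2\le L^2/(r\mathcal I)$. So the scaled squared error is at least $\psi$ with probability at least $p$ under the prior. Finally,
$$\mathbb E|\tilde\theta|^2\le\frac{2NL^2Q}{n\omega^2}\le\frac{pR^2}2.$$
By Markov's inequality, discarding the event $|\tilde\theta|>R$ costs probability at most $p/2$. $\square$

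We will use $\mathbb P(\chi^2_j\ge j/12)\ge1/2$ for all $j\ge1$. This follows from the Chernoff bound $\mathbb P(\chi^2_j\le xj)\le(xe^{1-x})^{j/2}$ for $0<x<1$.

### C.2 Known Policies

**Lemma 4.** *If integers $k\ge1$ and $3\le T\le B$ satisfy $kT\le n$ and $500k2^T\le Sw_{2k}$, then $K_B\gtrsim kT$.*

**Proof.** Run the experiment of Theorem 1 for $T$ batches, with prior $(\nu_0+\nu_1)/2$. Multiply $\theta_1$ by $\sqrt k$ and divide the first coordinate of each covariate by $\sqrt k$. Then $\mathbb E\theta\theta^\top$ is diagonal and $\mathbb E|\theta|^2\le2k$.

Stop the experiment if the next batch would contain a row with $\ell_1$ norm above $L=22\cdot2^{T/2}$. By (1) and (2), $\mathbb E|\gamma_b|^2/k\le2^{b+1}$. Markov's inequality gives
$$\sum_{b\le T}|\gamma_b|^2/k\le400\cdot2^T$$
with probability at least $0.99$. On this event the experiment is not stopped.

Stopping is a function of the data, so the data remain independent of $\theta_1\in\{0,\sqrt k\}$. Given the data, any estimator errs by at least $\sqrt k/2$ with probability at least $1/2$. With probability at least $0.49$, there is no stopping and $\mathcal I\ge4W/(9k)\ge(T-2)/27$.

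The template is therefore $(k(T-2)/108,\,1/5)$-hard. Apply Lemma 3(a) with $m=2k+1$, $N=kT$ and $Q=2k$. Its condition holds because $T2^T\le4^T$. $\square$

In the next three proofs we may assume that the claimed lower bound exceeds a large absolute constant. Otherwise the one-batch bound of Section 3 suffices.

**Lower bound for $K_B$ in Theorem 2.** Take
$$k=\Big\lfloor\min\Big\{\frac{d-1}2,\frac n3,\frac S{4000}\Big\}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{B,\frac nk,\log_2\frac S{500k}\Big\}\Big\rfloor.$$
Since $\Psi_B\le\min\{n,S\}$, we have $k\ge1$. Also $T\ge3$ and $w_{2k}=1$, so Lemma 4 applies.

If the minimum defining $k$ is $n/3$ or $S/4000$, then $k\gtrsim\Psi_B$. Otherwise $d/4\le k\le d$. In that case put $x=S/(500k)\ge8$. Then
$$\log(1+S/d)\le\log(1+500x)\le4\log_2x,$$
so $kT\ge\frac12\min\{Bk,n,k\log_2x\}\gtrsim\Psi_B$. $\square$

**Lower bound in Theorem 3.** Take $T=3$ and $k=\lfloor\min\{(d_*-1)/4000,\ n/3\}\rfloor$. By minimality of $d_*$,
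$$Sw_{2k}\ge Sw_{d_*-1}>d_*-1\ge4000k.$$
Lemma 4 gives the result. $\square$

### C.3 Two Batches with an Unknown Policy

It remains to show that $U_2\gtrsim\Psi_2$. Let $k=\lfloor\min\{d-1,\ n/2,\ S/500\}\rfloor\gtrsim\Psi_2$. Take $\theta=(\sigma\sqrt k,\alpha)$, where $\sigma$ is a uniform sign and $\alpha\sim N(0,I_k)$ is independent of it. The policy indexed by $\theta$ uses
$$X_1=[\,0\mid I_k\,],\qquad X_2=[\,\gamma/\sqrt k\mid I_k\,],\qquad\gamma=\sigma(y_1/2-\alpha).$$
Then $y_2=y_1/2+\varepsilon_2$. The vector $y_1/2-\alpha$ has law $N(0,I/2)$ and is independent of $y_1$. Hence $(y_1,\gamma,y_2)$ is independent of $\sigma$. Also
$$\mathcal I=\min_u\big(|u|^2+|\gamma/\sqrt k+u|^2\big)=\frac{|\gamma|^2}{2k},\qquad 2|\gamma|^2\sim\chi^2_k.$$

Omit the second batch if $|\gamma|^2>50k$. This has probability at most $0.01$ and preserves independence from $\sigma$. Given the data, any estimator errs by at least $\sqrt k$ with probability at least $1/2$. The template is thus $(k/48,\,1/5)$-hard with $N=Q=2k$ and $L=9$. Lemma 3(b) completes the proof of Theorem 2. $\square$

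## D Upper Bounds for Two Batches

**Proof of Lemma 2.** Observing $Y_{t+\eta}$ is equivalent to observing $Y_t$ together with an independent measurement $\mu+Z'/\sqrt\eta$. Given $Y_t$, the best affine estimator from the second measurement has error covariance $H_t(I+\eta H_t)^{-1}$. Therefore
$$e(t)-e(t+\eta)\ge\mathbb E\operatorname{tr}\big[\eta H_t^2(I+\eta H_t)^{-1}\big].$$
Keeping only the top eigenvalue gives (3).

Now let $t=1+\eta<2$, and let $\hat\mu_t(\cdot)$ be the posterior mean function at precision $t$. Let $\Lambda$ be the density ratio of $N(0,I)$ to $N(0,I/t)$, evaluated at $Y_t-\mu$. Direct integration gives $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=(1-\eta^2)^{-k/2}$. Using $\hat\mu_t$ as an estimator at precision $1$ shows that
$$e(1)-e(t)\le\mathbb E\big[|\mu-\hat\mu_t(Y_t)|^2(\Lambda-1)\big].$$
Since $\mu-\hat\mu_t(Y_t)=(\mathbb E[Z\mid Y_t]-Z)/\sqrt t$, its fourth moment is at most $16\,\mathbb E|Z|^4\le48k^2$. By Cauchy–Schwarz,
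$$e(1)-e(1+\eta)\le\sqrt{48}\,k\,\big((1-\eta^2)^{-k/2}-1\big)^{1/2}.$$
Combine this with (3), divide by $\eta$, and let $\eta\downarrow0$. The result is $\mathbb E\|H_1\|^2\le\sqrt{24}\,k^{3/2}$. $\square$

**Lemma 5 (From Bayes to minimax).** *Fix $v$ and $\pi$. Suppose that for every finitely supported prior, some estimator with everywhere finite risk has Bayes risk at most $\rho$. Then one estimator has risk at most $\rho$ for all $|\theta|\le R$.*

**Proof.** Take a dense sequence $\theta^1=0,\theta^2,\dots$ in the parameter ball. Fix $j$, and consider the vectors in $\mathbb R^j$ that dominate the risks of some estimator at $\theta^1,\dots,\theta^j$. This set is convex. If it missed the orthant $(-\infty,\rho+1/j)^j$, a separating hyperplane would give a prior contradicting the hypothesis. So some $\hat\tau_j$ has risk below $\rho+1/j$ at these $j$ points.

The functions $\hat\tau_j/\mathrm{se}$ are bounded in $L^2(P_0)$, where $P_0$ is the law of the data at $\theta=0$. By weak compactness and Mazur's lemma, some convex combinations of their tails converge $P_0$-almost surely. Call the limit $\hat\tau/\mathrm{se}$.

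Each $P_\theta$ has a density with respect to $P_0$ that is continuous in $\theta$. Convexity and Fatou's lemma bound the risk of $\hat\tau$ by $\rho$ at every $\theta^i$. A second use of Fatou's lemma extends the bound to the whole ball. $\square$

**Upper bound in Theorem 4.** Fix a finitely supported prior and condition on the seed. Let the $k\le d$ columns of $O$ be an orthonormal basis for the column space of $X_1$. Put
$$\mu=O^\top X_1\theta,\qquad Y=O^\top y_1=\mu+Z.$$
The remaining part of $y_1$ is independent noise.

Both $X_2$ and $h=V^{-1}v$ are determined by $y_1$. Since $v=Vh$,
$$\langle v,\theta\rangle=R^{-2}\langle h,\theta\rangle+\langle O^\top X_1h,\mu\rangle+\langle X_2h,X_2\theta\rangle,$$
$$\mathrm{se}^2=R^{-2}|h|^2+|X_1h|^2+|X_2h|^2.$$
Use the estimator
$$\hat\tau=\langle O^\top X_1h,\mathbb E[\mu\mid Y]\rangle+\langle X_2h,y_2\rangle,$$
which has finite risk everywhere. Given $y_1$, its three error terms have $L^2$ norms at most $|h|/R$, $\|H_1\|^{1/2}|X_1h|$ and $|X_2h|$.

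By the triangle and Cauchy–Schwarz inequalities, the conditional mean squared error is at most $(2+\|H_1\|)\,\mathrm{se}^2$. Lemma 2 bounds the Bayes risk by $2+3d^{3/4}$. Now apply Lemma 5. $\square$

**Upper bound in Theorem 5.** Define $\mu$ as above from one copy of the pilot list. The $J$ copies provide $Y_J$, and the same argument applied to $\sqrt J\mu$ bounds the Bayes risk by $2+\mathbb E[J\|H_J\|]$.

Let $x=\mathbb E\|H_J\|$, averaging also over $J$. Sum (3) with $\eta=1$ over $t=J_0,\dots,2J_0-1$. Jensen's inequality and $e(J_0)\le d/J_0$ give
$$\frac{x^2}{1+x}\le\frac{e(J_0)}{J_0}\le\frac d{J_0^2}\le1.$$
Hence $x\le2\sqrt d/J_0$ and $\mathbb E[J\|H_J\|]\le4\sqrt d$. Lemma 5 finishes the proof. $\square$

## E Lower Bounds for Two Batches

### E.1 One Block

Fix a large integer $q$, a precision $t\in[1,2]$, and a codebook $\mu^1,\dots,\mu^M\in\mathbb R^q$. Draw $\mu$ from the equal mixture of $N(0,I_q)$ and the uniform law on the codebook. Observe $Y=\mu+Z/\sqrt t$.

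Put $\kappa=t/(1+t)$. Let $f(\cdot\mid u)$ and $\bar f$ be the densities of $N(u,I/t)$ and $N(0,I/\kappa)$, and define
$$\Lambda_i=\frac{f(Y\mid\mu^i)}{M\bar f(Y)},\qquad D_i=|\mu^i-\kappa Y|.$$
The posterior of $\mu$ is proportional to
$$N\big(\kappa Y,\tfrac1{1+t}I\big)+\sum_i\Lambda_i\delta_{\mu^i}.$$
Call the block *ambiguous at $i$* if
$$\Lambda_i\ge1,\qquad\sum_j\Lambda_j\le5,\qquad\sqrt q/2\le D_i\le\sqrt q.$$
In that case the Gaussian component and the atom $\mu^i$ each have posterior weight at least $1/6$.

**Lemma 6.** *Let the codewords be independent $N(0,I_q)$ vectors, and suppose $|\log M-\frac q2\log(1+t)|\le\sqrt q$. For sufficiently large $q$, the block is ambiguous at some index with probability $\gtrsim q^{-1/2}$.*

**Proof.** With probability $1/2$, $\mu$ is drawn from the codebook. Condition on this, and by symmetry let the index be $1$. Then
$$\log(M\Lambda_1)=\tfrac q2\log(1+t)+\tfrac12\big(\kappa|Y|^2-|Z|^2\big).$$
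The standard normal vectors $\sqrt\kappa Y$ and $Z$ have coordinatewise correlation $(1+t)^{-1/2}$, and their sum and difference are independent. The last term is therefore distributed as $\sqrt\kappa\langle\xi,\xi'\rangle$ for independent standard normal vectors $\xi,\xi'$.

With probability at least $1/2$, $|\xi'|\in[\sqrt q/2,2\sqrt q]$. Given such a $\xi'$, the term is centered normal with standard deviation $\asymp\sqrt q$. Its density is then $\gtrsim q^{-1/2}$ on $[-\sqrt q-1,\sqrt q+1]$. Hence
$$\mathbb P(0\le\log\Lambda_1\le1)\gtrsim q^{-1/2}.$$
Since $\mu^1-\kappa Y\sim N(0,I/(1+t))$, the condition on $D_1$ fails with probability exponentially small in $q$.

Finally, the other codewords are independent of $(\mu^1,Y)$. So $\sum_{j\ge2}\Lambda_j$ has conditional mean at most $1$, and it is at most $2$ with conditional probability at least $1/2$. Together these events imply ambiguity at $1$. $\square$

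### E.2 Proofs of the Lower Bounds in Theorems 4 and 5

**The prior and the first batch.** Let $\theta=(\tau,\boldsymbol\mu)$. Here $\tau\sim N(0,q)$ is independent of $\boldsymbol\mu$, which consists of $\ell$ independent blocks with independent codebooks.

The first batch measures each coordinate of $\boldsymbol\mu$ with coefficient $J_0^{-1/2}$, and repeats this $J$ times. Its precision is $t=J/J_0$. We make the following choices.

- **Theorem 4.** Take $J=J_0=1$, $\ell=\lceil\sqrt q\rceil$, and $M=\lceil2^{q/2}\rceil$ in every block.
- **Theorem 5.** Take $J$ and $J_0$ as in Definition 2, $\ell=q$, and $M=\lceil(2+j/q)^{q/2}\rceil$ in block $j$.

In both cases let $q$ be the largest integer with $1+\ell q\le d$. Then $q\asymp d^{2/3}$ and $q\asymp\sqrt d$, respectively.

For every possible $t$, at least $\sqrt q/2$ blocks satisfy the hypothesis of Lemma 6. In the second case, the blocks with $|1+j/q-t|\le q^{-1/2}$ do so. By independence, some block is ambiguous with probability at least an absolute constant $p_0>0$.

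This probability is averaged over the codebooks. With probability at least $p_0/2$ over the codebooks, the conditional probability is at least $p_0/2$. By Markov's inequality, we can fix such codebooks for which also $\mathbb E|\theta|^2\le8d/p_0$.

**The second batch.** If no block is ambiguous, stop. Otherwise choose the first ambiguous block and index $i$. Put $D=D_i$, and let $a=(\mu^i-\kappa Y)/D$, padded with zeros outside that block. Measure $(1,-a)/\sqrt{J_0}$ a total of $J_0$ times. This is equivalent to one observation
$$y'=\tau-\langle a,\boldsymbol\mu\rangle+\varepsilon,\qquad\varepsilon\sim N(0,1),$$
and the nominal information is
$$\mathcal I=\min_u\big(t|u|^2+(1-\langle a,u\rangle)^2\big)=\frac t{1+t}\ge\frac12.$$

**Hardness.** Condition on an ambiguous first batch and put $\zeta=y'+\langle a,\mu^i\rangle$. Under the atom and under the Gaussian component, respectively,
$$\zeta=\tau+\varepsilon\qquad\text{and}\qquad\zeta=\tau+D+\varepsilon',$$
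where $\varepsilon'\sim N(0,1+\frac1{1+t})$ is independent of $\tau$. Since $\tau\sim N(0,q)$ and $D\le\sqrt q$, these two laws of $\zeta$ are within total variation distance $1/2$ for large $q$.

For any estimator, consider the test that selects the atom when $\hat\tau>\zeta-D/2$. Its two error probabilities sum to at least $1/2$. A testing error implies $|\hat\tau-\tau|\ge D/4$, unless the corresponding noise $\varepsilon$ or $\varepsilon'$ exceeds $D/4$ in absolute value. Since $D\ge\sqrt q/2$, these two exceptions have total probability at most $1/4$ for large $q$.

Each component has weight at least $1/6$. Thus $|\hat\tau-\tau|\ge\sqrt q/8$ with conditional probability at least $1/24$, and the template is $(q/128,\,p_0/48)$-hard.

The template has $N\le2J_0d$, $L^2=2/J_0$ and $Q\le8d/p_0$. Lemma 3(b) therefore applies when $n\ge2J_0d$ and $S\ge Cd$. Rescaling preserves the form of a randomized pilot. The price is thus $\gtrsim q$ in both cases. $\square$
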